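# The Exact Limit of Saddle-Gap Repair Algorithms for Symmetric Bimatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Soleymani, Jaillet and Farina compute symmetric $(1-1/\sqrt2+\delta)$-approximate Nash equilibria from one saddle-gap game and a sequence of zero-sum repairs. We determine, for every $K\ge1$, the best guarantee of any deterministic algorithm that accesses the game through these two subroutines, makes $K$ repair calls, and mixes the strategies they reveal. It is exactly
$$\frac{K+2}{2K+2+\sqrt{2K^2+10K+16}}.$$
In this oracle model, their constants $\sqrt7/2-1$ and $3/10$ are optimal for one and thirteen repairs, and any constant below $1-1/\sqrt2$ requires linearly many calls. We also give explicit games in which every sequence of moves toward $\omega$-best responses, started at the saddle-gap strategy, keeps regret at least $1-1/\sqrt2-13\sqrt\omega$ forever.

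## 1 Introduction

A symmetric bimatrix game $\mathcal G=(A,A^\top)$ is specified by one matrix $A\in[0,1]^{n\times n}$. A mixed strategy $p$ gives a symmetric $\varepsilon$-approximate Nash equilibrium when
$$\operatorname{Reg}(p):=\max_i e_i^\top Ap-p^\top Ap\le\varepsilon .$$
Quasi-polynomial time suffices for every constant error [LMM03], and is necessary for some constant error under the exponential-time hypothesis for PPAD [Rub16]. The smallest error attainable in polynomial time is unknown.

**The $1-1/\sqrt2$ frontier.** For symmetric games, the bound $1/3+\delta$ of Kontogiannis and Spirakis [KS11] was recently improved by Soleymani, Jaillet and Farina [SJF26]. Their algorithm obtains a starting strategy from an auxiliary zero-sum game, the *saddle-gap game*. It then performs *repairs*, each of which mixes in a minimax strategy of the subgame on the current near-best responses. One repair gives $\sqrt7/2-1$, thirteen give $3/10$, and the guarantees converge to
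$$\varepsilon_\infty:=1-1/\sqrt2\approx0.29289 .$$
They suggest three ways to go further: other weight schedules, more refined repair rules, and the joint distribution in the saddle-gap solution.

**Our contribution.** We prove matching lower bounds in two complementary settings. In the first, the two subroutines are oracles, and the algorithm may choose subgames and weights in any way. In the second, the algorithm knows the whole game and may use any repair direction supported on a narrow window of near-best responses. The limit is $\varepsilon_\infty$ in both. These bounds are unconditional. They concern the repair method, and do not exclude better polynomial-time algorithms of other kinds.

### 1.1 Our Results

A *repair algorithm* with target $\tau$ solves the saddle-gap game once and then makes calls on sets $B\subseteq[n]$ of its choice. A call returns a $\tau$-approximate equilibrium if the zero-sum game $A_{B,B}$ has value at least $1-\tau$. Otherwise it returns a strategy on $B$ that holds every row of $B$ to at most $1-\tau$. The algorithm is deterministic, sees the rows and columns of all pure strategies appearing in the answers, and outputs any distribution over them. Definition 3.1 gives the details.

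**Theorem 1.1 (Main result).** *Let $K\ge1$ and $\tau\in(0,1)$. Some repair algorithm with at most $K$ repair calls guarantees regret at most $\tau$ on all symmetric games if and only if*
$$\tau\ \ge\ \varepsilon_K:=\frac{K+2}{2K+2+\sqrt{2K^2+10K+16}} .$$
*The lower bound holds even if every call on a near-best-response set must be answered with an optimal strategy.*

| $K$ | $1$ | $2$ | $3$ | $13$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\varepsilon_K$ | $\sqrt7/2-1$ | $\sqrt{11}-3$ | $5/16$ | $3/10$ | $\varepsilon_\infty+\Theta(1/K)$ |

The upper bound is the algorithm of [SJF26], with its integer weight parameter allowed to be real. The lower bound is our contribution. It shows that $\Theta(1/\delta)$ calls are necessary and sufficient for error $\varepsilon_\infty+\delta$. Just below $\varepsilon_\infty$, the number of calls must be linear in $n$.

**Theorem 1.2.** *Let $\tau<\varepsilon_\infty$, and let $n\ge8$ be a multiple of $4$. Consider a repair algorithm with target $\tau$ that makes at most $n/4$ repair calls and may output any mixed strategy. On some $n\times n$ game, with some valid answers, its output has regret at least $\varepsilon_\infty-12/(n-4)$.*

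Our last result uses no oracle. Call $i$ an *$\omega$-best response* to $p$ if $e_i^\top Ap\ge\max_j e_j^\top Ap-\omega$.

**Theorem 1.3.** *For every $0<\omega\le1/1250$ there is an explicit symmetric game with $O(\omega^{-1/2}\log(1/\omega))$ strategies and the following properties.*

1. *Its saddle-gap game has value $\varepsilon_\infty$, and all optimal row strategies have the same first marginal $p_0$.*
2. *Let $p_{t+1}=(1-\alpha_t)p_t+\alpha_tq_t$, where $\alpha_t\in[0,1]$ is arbitrary and $q_t$ is any distribution over the $\omega$-best responses to $p_t$. Then $\operatorname{Reg}(p_t)\ge\varepsilon_\infty-13\sqrt\omega$ for every $t\ge0$.*

Here $q_t$ may be either player's optimal strategy in the restricted zero-sum game, a solution of a restricted saddle-gap game, or an exact Nash equilibrium of the subgame. The windows of [SJF26] tend to zero in the regime where their guarantee approaches $\varepsilon_\infty$. Some bound on the window is necessary, since for $\omega=1$ one step can reach an exact equilibrium.

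### 1.2 Technical Overview and Proof Strategy

**A tight chain.** Put $\varepsilon=\varepsilon_\infty$. Suppose the starting strategy $a$ earns $2\varepsilon$ against itself and $\varepsilon$ against every repair direction. Suppose each direction earns $1$ against $a$, $1-\varepsilon$ against earlier directions, and $0$ against itself and later ones. Give $a$ mass $1$ and the directions total mass $T$, and normalize to obtain $p$. Deviating to an unused direction shows that
$$(1+T)^2\bigl(\operatorname{Reg}(p)-\varepsilon\bigr)\ge\tfrac12(1-3\varepsilon)(T-\sqrt2)^2 .$$
Three obstacles separate this calculation from our theorems.

**The second marginal.** The saddle-gap solution also contains a strategy $b$. If every direction earns $0$ against $b$, a mixture of $a$ and $b$ has regret about $0.243$. But directions that earn more against $b$ must concede more to $a$, which also helps the algorithm. We use directions of both types. Whenever the algorithm insists on the second type, the first lies outside its subgame and can be paid $1$.

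**The exact dependence on $K$.** A repair step of positive size has an extra cost. A wide window admits a poor direction, while a narrow window leaves good rows uncontrolled. The adversary must impose this cost before it knows the weights. We give each row a *depth*, which measures its deficit. The adversary returns the deepest eligible row in $B$ and lets deeper rows catch up. One potential function then handles all weights at once.

**The end of the chain.** A finite chain ends in an equilibrium. For Theorem 1.3 we close it into a cycle, along which payoffs decay slowly. The decay confines the near-best responses to two consecutive strategies, and keeps the next strategy close enough to punish any large step.

## 2 Related Work

The guarantee of [SJF26] is the best published one that we know for symmetric equilibria. For general bimatrix games, the descent method of Tsaknakis and Spirakis [TS08] gives $0.3393+\delta$. It was refined to $1/3+\delta$ in [DFM23] and to about $0.30954+\delta$ by Li and Li [LL26].

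The closest precedent for our results is the work of Chen, Deng, Huang, Li and Li [CDH+23], who constructed tight instances for the algorithms of [TS08] and [DFM23]. Our bounds apply to a class of algorithms and are exact for each number of calls. In this respect they resemble Drori's exact oracle bound for smooth convex minimization [Dro17]. The resisting-oracle technique goes back to Nemirovski and Yudin [NY83], and the chain above is a version of the classical game of naming the larger number.

Conitzer [Con09] showed that the worst-case regret of fictitious play tends to $1/2$. Goldberg, Savani, Sørensen and Ventre [GSSV13] constructed finite games in which it stays near $1/2$, building on Shapley's cycling example [Sha64]. Theorem 1.3 borrows their idea of a cyclic chain of best responses. Our game must also have the right saddle-gap solution and withstand every choice of weights and near-best responses.

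Other lower bounds concern running time [Rub16, Gol26], communication [GR18], and oblivious algorithms [DP09]. They address small errors and do not locate the limit of the repair method.

## 3 Preliminaries

We write $\Delta(B)$ for the distributions on $B\subseteq[n]$, $A(i,j)$ for the entries of $A$, and $y_+=\max(y,0)$. In the *saddle-gap game*, the maximizer chooses a pair $(i,j)$, the minimizer chooses $k$, and the payoff is $A(i,k)-A(k,j)$. Its value is denoted by $v$.

**Definition 3.1.** A *repair algorithm* with target $\tau$ is deterministic, knows $n$, and has unlimited computation. It accesses $A$ only as follows.

- One initial call returns optimal strategies $\sigma$ and $x$ of the maximizer and minimizer in the saddle-gap game.
- A *repair call* specifies a nonempty $B\subseteq[n]$. If $A_{B,B}$ has value at least $1-\tau$, the answer is an optimal row strategy $w$. Otherwise it is some $z\in\Delta(B)$ with $e_i^\top Az\le1-\tau$ for all $i\in B$.

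A pure strategy is *revealed* once it occurs in the support of $x$, of a marginal of $\sigma$, or of an answer. The algorithm learns its entire row and column. The output is any distribution over revealed strategies, and a guarantee must hold for all valid answers.

A *near-best-response set* is a nonempty set $\{i:e_i^\top Ap\ge\beta\}$, where $\beta\in\mathbb R$ and $p$ is supported on revealed strategies. An answer $w$ satisfies $w^\top Aw\ge1-\tau$, and hence $\operatorname{Reg}(w)\le\tau$.

The upper bound uses the following facts.

**Lemma 3.2 ([SJF26, Sections 4 and 7.1]).**

1. *If $v\le\tau$, then $\operatorname{Reg}(x)\le\tau$. Otherwise the first marginal of $\sigma$ has regret at most $1-2\tau$ and earns at least $\tau$ against every column.*
2. *Suppose $\operatorname{Reg}(p)\le R$ and $p$ earns at least $L\ge0$ against every column. Let $\alpha\in(0,1)$, and let $B$ be the set of $\frac{\alpha\tau}{1-\alpha}$-best responses to $p$. If $z\in\Delta(B)$ holds all rows of $B$ to at most $1-\tau$, then $p^+=(1-\alpha)p+\alpha z$ earns at least $(1-\alpha)L$ against every column, and*
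$$\operatorname{Reg}(p^+)\le(1-\alpha)^2R+\alpha(1-\tau)+\alpha^2\tau-\alpha(1-\alpha)L .$$

Both directions of Theorem 1.1 reduce to the quadratic
$$F_{K,\varepsilon}(T):=1-3\varepsilon-(4\varepsilon-1)T+\Bigl(\frac{1-3\varepsilon}2+\frac{1+\varepsilon}{2K}\Bigr)T^2 .$$

**Lemma 3.3.** *We have $\varepsilon_\infty<\varepsilon_K<1/3$ and $\varepsilon_K-\varepsilon_\infty=\Theta(1/K)$. The polynomial $F_{K,\varepsilon_K}$ has a double root $T_K\in(0,\sqrt2]$.*

*Proof.* The discriminant vanishes exactly when
$$K(4\varepsilon-2\varepsilon^2-1)=2(1-3\varepsilon)(1+\varepsilon).$$
On $[0,1/3]$, the left side increases and vanishes at $\varepsilon_\infty$, while the right side decreases and vanishes at $1/3$. Thus there is exactly one solution in this interval. It lies in $(\varepsilon_\infty,1/3)$ and decreases with $K$. It is the least positive root of $(2K-6)\varepsilon^2-(4K+4)\varepsilon+K+2$, which is $\varepsilon_K$.

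The left side equals $2K(\varepsilon-\varepsilon_\infty)(2-\varepsilon_\infty-\varepsilon)$, which gives the rate. The double root is $T_K=2(1-3\varepsilon_K)/(4\varepsilon_K-1)$. This expression decreases in $\varepsilon_K$ and equals $\sqrt2$ at $\varepsilon_\infty$. ∎

## 4 Warm-up: The Optimal Repair Weights

We first repeat the calculation of [SJF26] with a real step size. The lower bound will follow the same recurrence.

**Proposition 4.1.** *If $\tau\ge\varepsilon_K$, then $K$ repair calls suffice for regret at most $\tau$.*

*Proof.* If $v\le\tau$, output $x$. Otherwise let $p_0$ be the first marginal of $\sigma$, and put $\mu=T_K/K$ and $s_t=1+t\mu$. Perform the step in Lemma 3.2 with $\alpha_t=\mu/s_{t+1}$ for $t=0,\dots,K-1$. If a call returns $w$, stop and output it.

By induction, $p_t$ earns at least $\tau/s_t$ against every column, and $s_t^2(\operatorname{Reg}(p_t)-\tau)\le N_t$, where
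$$N_0=1-3\tau,\qquad N_{t+1}=N_t+\mu\bigl((1-3\tau)s_t-\tau\bigr)+(1-\tau)\mu^2 .$$
Summing gives $N_K=F_{K,\tau}(T_K)$. This decreases in $\tau$ and vanishes at $\tau=\varepsilon_K$. Hence $\operatorname{Reg}(p_K)\le\tau$. ∎

## 5 The Resisting Adversary

Fix $\varepsilon$ with $\tau<\varepsilon\le1/3$, and put $\rho=1-\varepsilon$, so that $2\varepsilon\le\rho$.

**Strategies.** There are two special strategies $a,b$ and a set of *ordinary* strategies. An ordinary strategy has a label $(\theta,d,J)$, consisting of a type $\theta\in\{0,1\}$, an initial depth $d\in[0,1]$, and a set $J$ of positive integers. We use two versions.

- *Full version.* Put $\bar d=1/K$, and choose $\eta>0$ such that $\bar d/\eta$ is an integer. Take $K+1$ copies of every label with $d\in\{0,\eta,\dots,1\}$ and $J\subseteq[K]$.
- *Flat version.* Put $\bar d=\eta=0$. Take $n/2-1$ copies of each of $(0,0,\emptyset)$ and $(1,0,\emptyset)$.

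The entries involving $a$ or $b$ are fixed in advance:

| row \ column | $a$ | $b$ | ordinary $j$ |
|---|---|---|---|
| $a$ | $2\varepsilon$ | $\varepsilon$ | $\varepsilon(1+\theta_j)$ |
| $b$ | $0$ | $0$ | $0$ |
| ordinary $i$ | $1-d_i$ | $\varepsilon\theta_i$ | chosen below |

In the saddle-gap game, the pair $(a,b)$ earns exactly $\varepsilon$ against every column, and column $b$ concedes at most $\varepsilon$. The adversary returns these two optimal pure strategies, revealing $a$ and $b$.

**Answering calls.** An unrevealed ordinary strategy is *live*. It has a current depth, which starts at its initial depth. A call on $B$ is answered by the first applicable rule.

1. If $b\in B$, return $b$.
2. If $B$ has no live strategy, return its most recently revealed member.
3. Otherwise, suppose this is the $t$-th use of this rule. Let $\vartheta_t$ be the least type of a live member of $B$. Return a live member $z_t\in B$ of that type with the largest current depth, and call this depth $\delta_t$. Set $A(z_t,j)=0$ for $j=z_t$ and for every other live $j$. For every live $i\ne z_t$:
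   - (i) if $\theta_i<\vartheta_t$, set $A(i,z_t)=1$;
   - (ii) if $\theta_i=\vartheta_t$, $t\in J_i$, $\delta_t<\bar d$, and the current depth of $i$ is at least $\delta_t+\eta$, set $A(i,z_t)=1$ and reduce that depth by $\delta_t+\eta$;
   - (iii) otherwise set $A(i,z_t)=\rho$.

Rule 3 determines the entire row and column of $z_t$, and changes no earlier entry. Strategies that are still live at the end are *survivors*. We complete the matrix by setting all entries between survivors to $\rho$.

**Lemma 5.1.** *Every answer is valid. If every label has a survivor, then every answer on a near-best-response set $B$ is an optimal column strategy of $A_{B,B}$.*

*Proof.* Under rules 1 and 2, every row of $B$ earns at most $2\varepsilon\le\rho$ against the answer. Under rule 3, the choice of $z_t$ places all rows in cases (i) and (ii) outside $B$, so every row of $B$ again earns at most $\rho$. Since $\rho<1-\tau$, all answers are valid.

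Let $B$ be a near-best-response set. If a row earns at least as much as a member of $B$ on all revealed columns, then it also belongs to $B$. In particular, if $b\in B$ then $B=[n]$, and $(a,b)$ is a saddle point of $A$.

Suppose $b\notin B$. If $a\in B$, then $B$ contains a survivor with label $(1,0,\emptyset)$. If $a\notin B$, take any member of $B$; a survivor with the same label is also in $B$. In both cases this survivor earns at least $\rho$ against every column of $B$. So the value is $\rho$, and the answer is optimal. ∎

## 6 Analysis of the Adversary

Assume that every label has a survivor. Let $z_1,\dots,z_k$ be the revealed ordinary strategies. Fix a distribution $p$ over the revealed strategies with $p(a)>0$, and write
$$\frac{p}{p(a)}=e_a+\nu e_b+\sum_{t=1}^k\mu_te_{z_t}.$$
Let $P_t$ be this vector with the sum stopped at $t$. Let $s_t$ be its total mass, and put $Q_t=P_t^\top AP_t$.

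### 6.1 Best-Response Payoffs

Define $g_t=(\varepsilon\mu_t-\delta_t-\eta)_+$ if $\delta_t<\bar d$, and $g_t=0$ otherwise. For $\theta\in\{0,1\}$, set $M_0^\theta=1+\theta\varepsilon\nu$ and
$$M_t^\theta=M_{t-1}^\theta+\begin{cases}\mu_t,&\theta<\vartheta_t,\\ \rho\mu_t+g_t,&\theta=\vartheta_t,\\ \rho\mu_t,&\theta>\vartheta_t.\end{cases}$$
Let $M_t=\max(M_t^0,M_t^1)$.

**Lemma 6.1.** *After $t$ uses of rule 3, a live row of type $\theta$ and current depth $d$ earns at most $M_t^\theta-d$ against $P_t$. Some survivor earns $M_k$ against $P_k$.*

*Proof.* Track the sum of the row's payoff and its current depth. It starts at $M_0^\theta$. In cases (i), (ii) and (iii), it increases by $\mu_t$, $\mu_t-\delta_t-\eta$ and $\rho\mu_t$, respectively. Each is at most the corresponding increment of $M^\theta$.

For the second claim, fix $\theta$ and put
$$J=\{t:\vartheta_t=\theta,\ g_t>0\},\qquad d=\sum_{t\in J}(\delta_t+\eta).$$
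In the flat version $J$ is empty. In the full version there are at most $K$ summands, each a multiple of $\eta$ and at most $1/K$. Thus $(\theta,d,J)$ is an available label. Its survivor takes case (ii) exactly at the times in $J$, attains every increment, and ends at depth $0$. It therefore earns $M_k^\theta$. ∎

### 6.2 Amortized Regret Analysis

**Lemma 6.2.** *Let $T=\sum_t\mu_t$ and $\varphi(\mu)=\frac{1-\varepsilon}2\mu^2+\mu\min(\varepsilon\mu,\bar d)$. Then*
$$s_k^2\bigl(\operatorname{Reg}(p)-\varepsilon\bigr)\ \ge\ 1-3\varepsilon-(4\varepsilon-1)T+\frac{1-3\varepsilon}2T^2+\sum_t\varphi(\mu_t)-\eta T .$$

*Proof.* Define the potential
$$N_t=(s_t-1)M_t+M_t^0-Q_t-\varepsilon s_t^2 .$$
By Lemma 6.1, the left side of the claim is at least $s_kM_k-Q_k-\varepsilon s_k^2\ge N_k$. Since $Q_0=2\varepsilon+\varepsilon\nu$, we have
$$N_0=(1-3\varepsilon)(1+\nu)\ge1-3\varepsilon .$$

Fix $t$, and abbreviate $s=s_{t-1}$, $\mu=\mu_t$ and $\vartheta=\vartheta_t$. Put
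$$D=M_{t-1}-e_{z_t}^\top AP_{t-1},\qquad u=M_t-M_{t-1}-\rho\mu\ge0 .$$
Lemma 6.1 gives $D\ge M_{t-1}-M_{t-1}^\vartheta+\delta_t$. The definition of $M_t$ gives $u\ge M_{t-1}^\vartheta-M_{t-1}+g_t$. Therefore
$$D+u\ge\delta_t+g_t\ge\min(\varepsilon\mu,\bar d)-\eta. \tag{1}$$

Among the rows in the support of $P_t$, only $a$ earns anything against $z_t$. Hence
$$Q_t-Q_{t-1}=\mu\bigl(M_{t-1}-D+\varepsilon(1+\vartheta)\bigr).$$
We also have $M_t^0-M_{t-1}^0\ge(\rho+\varepsilon\vartheta)\mu$, so the terms containing $\vartheta$ cancel in the potential:
$$N_t-N_{t-1}\ge\rho\mu(s+\mu)+(s+\mu-1)u+\mu D-\varepsilon\mu-\varepsilon(2s\mu+\mu^2).$$
Using $s\ge1$ and (1), we obtain
$$N_t-N_{t-1}\ge\mu\bigl((1-3\varepsilon)s-\varepsilon\bigr)+(1-2\varepsilon)\mu^2+\mu\min(\varepsilon\mu,\bar d)-\eta\mu .$$
Sum over $t$, using $\sum_t\mu_ts_{t-1}\ge T+\frac12\bigl(T^2-\sum_t\mu_t^2\bigr)$. ∎

### 6.3 Proofs of the Oracle Bounds

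*Proof of Theorem 1.1.* Proposition 4.1 proves sufficiency. Let $\tau<\varepsilon_K$, and run the full adversary with $\varepsilon=\varepsilon_K$ and $\eta<\varepsilon_K-\tau$. Every label has a survivor, so Lemma 5.1 gives the claims about validity and optimality.

Put $\mu_*=T_K/K$. We claim that for all $\mu\ge0$,
$$\varphi(\mu)\ge(1+\varepsilon)\bigl(\mu_*\mu-\mu_*^2/2\bigr). \tag{2}$$
If $\varepsilon\mu\le1/K$, the difference of the two sides is $(1+\varepsilon)(\mu-\mu_*)^2/2$. Otherwise use $\varepsilon\le1/3$ and $1/K\ge2\mu_*/3$, which follows from $T_K\le\sqrt2$. The difference is then at least $(\mu-\mu_*)^2/3$. This proves (2).

Pad the weights with zeros so that there are $K$ of them. Summing (2) gives
$$\sum_t\varphi(\mu_t)\ge\frac{1+\varepsilon}{2K}\bigl(T^2-(T-T_K)^2\bigr).$$
By Lemmas 6.2 and 3.3,
$$s_k^2\bigl(\operatorname{Reg}(p)-\varepsilon\bigr)\ge F_{K,\varepsilon}(T)-\frac{1+\varepsilon}{2K}(T-T_K)^2-\eta T=\frac{1-3\varepsilon}2(T-T_K)^2-\eta T .$$
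Since $T\le s_k^2$, we get $\operatorname{Reg}(p)\ge\varepsilon_K-\eta$. By continuity this also holds when $p(a)=0$. Every permitted output therefore has regret greater than $\tau$. ∎

*Proof of Theorem 1.2.* Run the flat adversary with $\varepsilon=\varepsilon_\infty$, and let $p$ be the output. At least $n/4-1$ strategies of each type are still live. Choose one of least probability under $p$ from each type. Their total probability $\xi$ is at most $4/(n-4)$. We may assume $\xi<1$, since otherwise the claim is trivial.

Before completing the matrix, reveal all other live strategies by additional calls on singletons. The two chosen strategies are the survivors. Let $\tilde p$ be $p$ conditioned on avoiding them. At $\varepsilon=\varepsilon_\infty$,
$$1-3\varepsilon-(4\varepsilon-1)T+\tfrac12(1-3\varepsilon)T^2=\tfrac12(1-3\varepsilon)(T-\sqrt2)^2 .$$
So Lemma 6.2 and continuity give $\operatorname{Reg}(\tilde p)\ge\varepsilon_\infty$.

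The best-response payoff against $p$ is at least $1-\xi$ times that against $\tilde p$. Also $p^\top Ap\le(1-\xi)\tilde p^\top A\tilde p+2\xi$. Hence $\operatorname{Reg}(p)\ge\varepsilon_\infty-3\xi$. ∎

## 7 A Cyclic Game for Arbitrary Repair Rules

Throughout this section,
$$\varepsilon=\varepsilon_\infty,\qquad\rho=1-\varepsilon,\qquad h=\sqrt{2\omega}\le1/25,\qquad\gamma=1-h .$$
We first analyze an infinite game and then close it into a cycle.

### 7.1 The Game on a Half-Line

The strategies are $a$, $b$, and the *sites* $1,2,\dots$. The payoffs are:

| row \ column | $a$ | $b$ | site $j$ |
|---|---|---|---|
| $a$ | $2\varepsilon+h$ | $\varepsilon$ | $\varepsilon+h$ |
| $b$ | $0$ | $0$ | $0$ |
| site $i$ | $\gamma^{i-1}$ | $0$ | $\gamma^{i-j-1}$ if $i>j$; $\ \rho$ if $i=j$; $\ 0$ if $i<j$ |

For a finitely supported $p$, write $U_i=e_i^\top Ap$. For a site $i$, put $V_i=U_i-\rho p(i)\in[0,1]$. Then $V_{i+1}=\gamma V_i+p(i)$, so
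$$U_{i+1}-U_i=\varepsilon p(i)+\rho p(i+1)-hV_i. \tag{3}$$

A *run* maintains a strategy $p$, a site $f$ called the front, and a number $E$ that records accumulated error. Initially $p=e_a$, $f=1$ and $E=0$. A row $i$ is *admissible* if $U_i\ge U_f-h^2$. Each step has two parts.

1. Choose $\alpha\in[0,1]$ and a distribution $q$ over admissible rows. Replace $p$ by $(1-\alpha)p+\alpha q$, and $E$ by $(1-\alpha)E$.
2. If site $f+1$ is now admissible, *advance*: increase $f$ by $1$ and $E$ by $h^2$.

A *phase* consists of the steps made with one value of the front, including the step that advances it.

**Lemma 7.1.** *At the start of every step:*

1. *$p$ is supported on $a$ and the sites up to $f$;*
2. *$E\le h$ and $U_f\ge\rho-E$;*
3. *only the sites $f-1$ and $f$ can be admissible, and $U_{f-1}\le U_f+h^2$ if $f\ge2$.*

*Moreover, the product of the factors $1-\alpha$ in any completed phase is at most $1-h$.*

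*Proof.* The three properties hold initially. Property 2 always makes $a$ and $b$ inadmissible, because $2\varepsilon+h<\rho-h-h^2$.

Assume the properties before a step. Then $q$ is supported on $\{f-1,f\}$, which preserves property 1. Against $q$, row $f$ earns at least $\rho$, and at least $\varepsilon$ more than each earlier site. So the first part of the step preserves property 2 and the conditions in property 3 on sites before $f$. Beyond the front, $U_i$ decreases with $i$. This settles the case of no advance.

Suppose there is an advance, and let $f$ still denote the old front. By (3),
$$(\varepsilon+h\rho)\,p(f)\ge hU_f-h^2\ge h(\rho-2h),$$
so $p(f)\ge h$. Site $f$ had no mass when the phase began, which proves the product bound. The new value of $E$ is thus at most $(1-h)h+h^2=h$. Since $U_{f+1}\ge U_f-h^2$, property 2 and the inequality in property 3 hold for the new front.

For each site $i<f$, we had $U_f-U_i\ge-h^2$ when the phase began. By the product bound, now $U_f-U_i\ge\varepsilon h-h^2$. Hence $U_{f+1}-U_i\ge\varepsilon h-2h^2>h^2$. Finally, $U_{f+2}=\gamma U_{f+1}<U_{f+1}-h^2$, and later sites earn less. Only $f$ and $f+1$ can remain admissible. ∎

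### 7.2 Tracking Regret Along a Run

Put $c=(1-3\varepsilon)/2$ and $\kappa=1+\sqrt2$, so that $2c\kappa=\varepsilon$. Define $\psi(\lambda)=c(\kappa\lambda-1)_+^2$.

**Lemma 7.2.** *At the start of every step, $R:=U_f-p^\top Ap$ satisfies*
$$R\ge\varepsilon+\psi(p(a))-8h-E .$$
*In particular, $R\ge\varepsilon-9h$.*

*Proof.* Initially $R=1-2\varepsilon-h$ and $\psi(1)=1-3\varepsilon$, so the claim holds. Consider a step from $p$ to $p^+$, and write $\lambda=p(a)$. All $U_i$ below refer to $p$.

*Self-payoff.* Site $f+1$ is inadmissible, so (3) gives $\varepsilon p(f)\le h$. If site $f-1$ is admissible, (3) also gives $\varepsilon p(f-1)+\rho p(f)\le h+h^2$. Thus the sites that earn anything against $q$ have total mass at most $(h+h^2)/\varepsilon\le4h$. Consequently,
$$p^\top Aq\le\varepsilon\lambda+5h,\qquad q^\top Ap\le U_f+h^2,\qquad q^\top Aq\le\rho. \tag{4}$$
The second bound is property 3. The third uses $1\le2\rho$.

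*Payoff of the front.* Against $p^+$, row $f$ earns at least $(1-\alpha)U_f+\alpha\rho$. By (3), $U_{f+1}\ge U_f-h$, and row $f+1$ earns at least $\gamma$ against $q$. So it earns at least $(1-\alpha)U_f+\alpha-h$ against $p^+$. Average these two bounds, with weight $\alpha(2-\alpha)$ on the second. The better of the two rows earns at least
$$(1-\alpha)U_f+\alpha\rho+\varepsilon\alpha^2(2-\alpha)-2h\alpha. \tag{5}$$
The new front earns at least this quantity minus $\chi h^2$, where $\chi\in\{0,1\}$ indicates an advance.

*Combining the bounds.* Expand $(p^+)^\top Ap^+$ and use (4) and (5). With $y=(1-\alpha)(\kappa\lambda-1)$, we get
$$R^+-\varepsilon\ge(1-\alpha)^2(R-\varepsilon)-2c\alpha y+2c\kappa\alpha^2(1-\alpha)-8h\alpha-\chi h^2 .$$
The error terms satisfy $(1-\alpha)^2(8h+E)+8h\alpha+\chi h^2\le8h+E^+$. Also $(1-\alpha)^2\psi(\lambda)=cy_+^2$ and $\psi((1-\alpha)\lambda)=c(y-\alpha)_+^2$. It remains to show
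$$y_+^2-2\alpha y+2\kappa\alpha^2(1-\alpha)\ge(y-\alpha)_+^2 .$$
This is immediate for $y\le0$. For $y>0$,
$$(y-\alpha)_+^2-y^2+2\alpha y\le2\alpha\min(\alpha,y)\le2\alpha\bigl((1-\alpha)\alpha+\alpha y\bigr)=2\kappa\lambda\alpha^2(1-\alpha).$$
Since $\lambda\le1$, the induction is complete. ∎

### 7.3 Closing the Cycle

*Proof of Theorem 1.3.* Let $r=2+\lceil h^{-1}\ln(8/h^2)\rceil$, so that $\gamma^{r-2}\le h^2/8$. The finite game $\hat A$ has strategies $a,b,1,\dots,4r$. Entries involving $a$ or $b$ are as in Section 7.1. For sites $i,j$, let $k\in\{0,\dots,4r-1\}$ be the residue of $i-j$ modulo $4r$, and set
$$\hat A(i,j)=\begin{cases}\rho,&k=0,\\ \gamma^{k-1},&k>0.\end{cases}$$

In the saddle-gap game, the pair $(a,b)$ earns at least $\varepsilon$ against every column, and column $b$ concedes at most $\varepsilon$. So $v=\varepsilon$. Only pairs with first coordinate $a$ earn $\varepsilon$ against $b$. Thus every optimal row strategy has first marginal $p_0=e_a$.

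We show by induction that $p_t$ is the image of the state $p$ of some run, with sites reduced modulo $4r$. Let $f$ be the front of that run, and put $f_0=\max(f-2r,0)$. Represent the sites of the cycle by $I=\{f_0+1,\dots,f_0+4r\}$, which contains $f$.

Call a site $j$ *old* if $j\le f-r$, and call $a$ old if $f>2r$. If old strategies exist, they have received no mass since the front reached $f-r+2$. By the product bound in Lemma 7.1, their total mass is at most $\gamma^{r-2}$.

Now take a row $i\in I$ and a strategy $j$ in the support of $p$ that is not old. If $j=a$, or if $j$ is a site with $j\le i$, the entries in the two games agree. Otherwise $0<j-i<2r$, and they differ by at most $\gamma^{2r}$. Therefore the payoffs of row $i$ in the two games differ by at most
$$\gamma^{r-2}+\gamma^{2r}\le h^2/4 .$$
Rows $a$ and $b$ have the same payoffs in both games.

Since $\omega=h^2/2$, every $\omega$-best response to $p_t$ is represented by an admissible row. Hence the move from $p_t$ to $p_{t+1}$ lifts to a step of the run, completing the induction.

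Finally, the payoff of the front differs by at most $h^2/4$ between the games. The self-payoffs differ by at most $h^2/4+\gamma^{r-2}$. Lemma 7.2 gives
$$\operatorname{Reg}(p_t)\ge\varepsilon-9h-h^2\ge\varepsilon_\infty-13\sqrt\omega .\qquad∎$$

## 8 Conclusion

Among deterministic algorithms that use the two subroutines of [SJF26] as oracles and mix the revealed strategies, their algorithm with a real weight parameter is optimal for every number of repairs. Other schedules, other subgames, the second marginal and the joint saddle-gap distribution give no worst-case gain. For repairs that start at the saddle-gap strategy, no choice of direction improves the limit as the window shrinks to zero.

Our results leave open the use of wide windows together with other directions. In particular, the repair oracle does not reveal the maximin strategy of a subgame of low value. We do not know whether using that strategy on wide windows can beat $1-1/\sqrt2$. The results also say nothing about unrelated auxiliary games, and they do not determine the polynomial-time threshold.
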